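# Sharp Bounds for Average Treatment Effects with Monotone Instruments and Partially Ordered Treatments

Claude

*Autonomous unpublished manuscript*

**Abstract**

The known sharp formulas under the monotone instrumental variable and monotone treatment response assumptions require every two treatments to be ranked. This paper derives sharp bounds for arm-specific means and all pairwise average treatment effects when the ranking is a tree with unnested branching, such as a control with several unranked programs and any number of doses. The totally ordered result is a special case. Once the order branches, the existing formulas cease to be sharp: they can report an interval close to $[0,1]$ for an effect that is almost point identified. The paper also characterizes the joint identified set of conditional means on every tree and shows that unnested branching is exactly the condition under which the arm-specific bounds on a tree keep the Manski–Pepper form.

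**Keywords:** Monotone Instrumental Variables, Semi-monotone Response, Partial Identification

**JEL classification:** C14, C21, C26

## 1 Introduction

Manski and Pepper (2000) bound arm-specific means by combining monotone treatment response (MTR) with a monotone instrumental variable (MIV). Park (2025, Proposition 1), the closest work to this paper, completes the sharpness argument in Manski (2003) and obtains the sharp bound for the average treatment effect (ATE). These results assume that treatments are totally ordered. A researcher may, however, believe that two programs both improve on a control without being able to rank them. Manski (1997) introduced semi-monotone response for such partial orders, Twinam (2017) studies multidimensional treatments, and Jensen, Kreider and Zhylyevskyy (2019) use a monotone instrument to evaluate participation in two programs. To my knowledge, no sharp analytic bound combines MIV with a partial order on treatments.

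This paper extends Park's proposition to such orders. A source of identification appears that has no counterpart under a total order. Suppose the instrument shows that one program has a small effect. Most successes among its participants would then have occurred under the control, and so under every other program as well. Data on one arm can therefore sign the effect of another arm with which it is not ranked. I describe all restrictions of this kind when the order is a tree. When the branching is unnested, an explicit recursion turns them into a necessary and sufficient specification test and into sharp bounds for arm-specific means and ATEs.

A second proposition gives the converses. Among all finite partial orders, the existing formulas are always sharp only on disjoint unions of chains. Among trees, the sharp arm-specific bounds are always averages of bounds within instrument cells exactly when the branching is unnested. With nested branching, one arm-specific bound can encode a linear program with an arbitrary zero-one constraint matrix.

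For given data, sharp bounds can also be computed by linear programming (Lafférs 2013, 2019), and Goff and Mbakop (2025) and Voronin (2025) develop inference for that approach. The present results explain where the bounds come from and when a formula exists. Kurisu, Okamoto and Otsu (2026) extend monotonicity bounds to non-scalar outcomes while keeping treatments totally ordered. Several tools below are borrowed. The basic inequality is the tree bound of Hunter (1976) and Worsley (1982). Support functions are used as in Beresteanu, Molchanov and Molinari (2012), and the recursion is a form of constraint propagation on trees (Freuder 1982). Partially ordered instruments, as in De Haan (2011), are allowed and require no new idea.

## 2 Theoretical Results

Let the treatment set $\mathcal D$ and the instrument set $\mathcal Z$ be finite and *partially* ordered by $\preceq$, with $w_z=\mathrm P[Z=z]>0$. The distribution of $(Y,D,Z)$ is known. A bound is sharp if it equals the set of values taken over all populations that reproduce this distribution and satisfy the assumptions. "Increasing" is meant weakly, and $x_+=\max(x,0)$.

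**Assumption 1** (SUTVA). *A unit's outcome depends only on its own treatment and instrument.*

**Assumption 2** (Exclusion restriction). *$Y(d,z)=Y(d)$, so that $Y=Y(D)$.*

**Assumption 3** (Bounded outcomes). *After rescaling, $Y(d)\in[0,1]$.*

**Assumption 4** (MTR). *$Y(d')\le Y(d)$ whenever $d'\preceq d$.*

**Assumption 5** (MIV). *For every $d$, $n_{d,z}=\mathbb E[Y(d)\mid Z=z]$ is increasing in $z$.*

Write $r\lessdot t$ if $r\prec t$ with no treatment strictly between them. Then $t$ is an *upper cover* of $r$, and $r$ is a *lower cover* of $t$. The *diagram* is the undirected graph with these pairs as edges. A *split* is a treatment with at least two upper covers, and a *merge* is one with at least two lower covers. The next two assumptions replace the total order.

**Assumption 6** (Tree order). *The diagram has no cycle. It need not be connected.*

**Assumption 7** (Unnested branching). *No two distinct splits are comparable, and no two distinct merges are comparable.*

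Both hold for a total order, for a control with any number of unranked dose ladders, and for a dose response that rises and falls at known turning points.

For $S\subseteq\mathcal D$, define the identified quantities

$$
\begin{aligned}
\alpha_z(S)&=\mathbb E\big[Y\cdot\mathbb I[D\preceq t\text{ for some }t\in S]\mid Z=z\big],\\
\beta_z(S)&=\mathbb E\big[(1-Y)\cdot\mathbb I[D\succeq t\text{ for some }t\in S]\mid Z=z\big].
\end{aligned}
$$

The Manski–Pepper envelopes are $s_{d,z}=\max_{z'\preceq z}\alpha_{z'}(\{d\})$ and $i_{d,z}=\min_{z'\succeq z}\{1-\beta_{z'}(\{d\})\}$. Put $L_d=\sum_zw_zs_{d,z}$ and $U_d=\sum_zw_zi_{d,z}$. Under total orders, Park (2025) shows that for $d'\prec d$ the sharp bounds are

$$
\mathbb E[Y(d)]\in[L_d,U_d],\qquad 
\mathbb E[Y(d)-Y(d')]\in\Big[\sum_zw_z(s_{d,z}-i_{d',z})_+,\ U_d-L_{d'}\Big].\tag{1}
$$

The new bounds use more inequalities. A *subtree* is a nonempty set $S$ that is connected in the diagram. Let $k_S^+(t)$ and $k_S^-(t)$ count the upper and lower covers of $t$ in $S$. Consider

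$$
\begin{aligned}
n_{t,z}-n_{r,z}&\ge0\qquad(S=\{r,t\},\ r\lessdot t),&&(\mathrm O)\\
\sum_{t\in S}\big(1-k_S^+(t)\big)\,n_{t,z}&\ge\alpha_z(S),&&(\mathrm A_S)\\
\sum_{t\in S}\big(1-k_S^-(t)\big)(1-n_{t,z})&\ge\beta_z(S).&&(\mathrm B_S)
\end{aligned}
$$

The *local inequalities* are:

- all inequalities (O), and $(\mathrm A_S)$ and $(\mathrm B_S)$ for singletons $S$;
- $(\mathrm A_S)$ for subtrees in which $k_S^-(t)=0$ implies $k_S^+(t)\ge2$;
- $(\mathrm B_S)$ for subtrees in which $k_S^+(t)=0$ implies $k_S^-(t)\ge2$.

Rearrange each as $\sum_{t\in S}g_tn_{t,z}\ge\eta_z$ and call $S$ its *base*. Define the *refined envelopes* by

$$
s^*_{d,z}=\max_{z'\preceq z}\ \max_{(g,\eta):\,g_d>0}Q_{d,z'}(g,\eta),\qquad 
i^*_{d,z}=\min_{z'\succeq z}\ \min_{(g,\eta):\,g_d<0}Q_{d,z'}(g,\eta),\tag{2}
$$

where $(g,\eta)$ ranges over the local inequalities and

$$
Q_{d,z}(g,\eta)=\frac1{g_d}\Big(\eta_z-\sum_{t\ne d:\,g_t>0}g_t\,i^*_{t,z}-\sum_{t\ne d:\,g_t<0}g_t\,s^*_{t,z}\Big).
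$$

Lemma 2 below shows that (2) is not circular, so each envelope is computed once by substitution. Let $X_{d'}$ be the set of increasing vectors $x=(x_z)$ with $s^*_{d'}\le x\le i^*_{d'}$. For $x\in X_{d'}$, let $s^*_{d,z}[x]$ be the result of the same substitution when both $s^*_{d'}$ and $i^*_{d'}$ are set to $x$.

**Proposition 1.** *Let Assumptions 6 and 7 hold.*

*(a) The data are compatible with Assumptions 1–5 if and only if $s^*_{d,z}\le i^*_{d,z}$ for all $d$ and $z$.*

*(b) Under Assumptions 1–5, the sharp bounds for any $d\ne d'$, ranked or not, are*

$$
\mathbb E[Y(d)]\in[L_d^*,U_d^*],\qquad \mathbb E[Y(d)-Y(d')]\in[L^*_{d,d'},\,-L^*_{d',d}],
$$

*where*

$$
L_d^*=\sum_zw_zs^*_{d,z},\qquad U_d^*=\sum_zw_zi^*_{d,z},\qquad 
L^*_{d,d'}=\min_{x\in X_{d'}}\sum_zw_z\big(s^*_{d,z}[x]-x_z\big).
$$

*(c) $L^*_{d,d'}=L^*_d-U^*_{d'}$ unless the diagram has a path from $d'$ to $d$ whose first and last steps are both upward. In particular, the sharp upper bound for $d'\prec d$ is $U_d^*-L^*_{d'}$.*

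*(d) Call $d'\prec d$ a plain pair if no split $t$ satisfies $d'\preceq t\prec d$ and no merge $t$ satisfies $d'\prec t\preceq d$. For a plain pair,*

$$
L^*_{d,d'}=\sum_zw_z(s^*_{d,z}-i^*_{d',z})_+.
$$

*Proof.* The validity of the envelopes is shown here, and the Appendix contains the remaining proofs. An *up-set* is a set that contains everything above its elements. If $y$ is the indicator of an up-set $E$, then $\sum_{t\in S}(1-k_S^+(t))y_t$ is the number of elements of $E\cap S$ minus the number of edges among them. This is the number of components of $E\cap S$. Integrating over level sets gives

$$
\sum_{t\in S}\big(1-k_S^+(t)\big)y_t\ \ge\ \max_{t\in S}y_t\tag{3}
$$

for every increasing $y:\mathcal D\to[0,1]$. For $y=Y(\cdot)$, the right side is at least $Y$ whenever $D$ lies weakly below an element of $S$. Taking expectations proves $(\mathrm A_S)$. Reversing the order and replacing $Y$ with $1-Y$ proves $(\mathrm B_S)$, and (O) follows from MTR.

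Now use induction along the substitution. If the envelopes appearing in $Q_{d,z}$ are valid, then $n_{d,z}\ge Q_{d,z}$ when $g_d>0$, and $n_{d,z}\le Q_{d,z}$ when $g_d<0$. MIV then yields

$$
s^*_{d,z}\le n_{d,z}\le i^*_{d,z}.\qquad\blacksquare\tag{4}
$$

Under a total order, only (O) and the singleton inequalities are local. Since $s$ and $i$ already increase in $d$, we have $s^*=s$ and $i^*=i$. Every ranked pair is plain, and Proposition 1 reduces to (1).

Sharpness requires a different construction from the totally ordered case. Lemma 1 of Park (2025) realizes any increasing vector of conditional means that lies between the MTR bounds. This fails for a control and two unranked arms. If half of the units take each arm and all have $Y=1$, the vector $(\frac12,\frac12,\frac12)$ is increasing and lies between those bounds. Yet equal means force constant responses under MTR, and all three means would then be one. The following lemma shows that the local inequalities are exactly what is missing. It does not use Assumption 7.

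**Lemma 1.** *Under Assumption 6, an array $(n_{d,z})$ consists of the conditional means of a population that reproduces the data and satisfies Assumptions 1–4 if and only if it satisfies the local inequalities for every $z$.*

On any tree, the joint identified set under Assumptions 1–5 is therefore the polytope of arrays that satisfy the local inequalities and increase in $z$. Call these arrays *feasible*.

Assumption 7 enters when an extreme feasible array is constructed. It ensures that all inequalities connecting a treatment to the target are relaxed by moving that treatment's mean in the same direction.

**Lemma 2.** *Let Assumptions 6 and 7 hold.*

*(a) Every local inequality has $g_r\le0\le g_t$ on each edge $r\lessdot t$ of its base. Equations (2) have a unique solution, obtained by successive substitution.*

*(b) Suppose $s^*\le i^*$, and let $C$ consist of one subtree from each component of the diagram. Choose any $n$ with $s^*\le n\le i^*$ on $C$. For $t\notin C$, set $n_t=s^*_t$ if the first step from $t$ toward $C$ is upward, and $n_t=i^*_t$ otherwise. Then $n$ satisfies every local inequality that has at most one nonzero coefficient on $C$.*

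*Both parts remain true if finitely many inequalities with singleton bases are added to the list and the envelopes are recomputed.*

For an interpretation, take a control $0$ below unranked arms $1,\dots,K$, and let $p_{j,z}=\mathbb E[Y\cdot\mathbb I[D=j]\mid Z=z]$. Then $s_0^*=s_0$, and for each arm $d$ we have $i^*_d=i_d$ and

$$
s^*_{d,z}=\max_{z'\preceq z}\Big\{p_{0,z'}+p_{d,z'}+\sum_{j\ne0,d}\big(p_{j,z'}-[\,i_{j,z'}-s_{0,z'}]\big)_+\Big\}.\tag{5}
$$

The first two terms give the Manski–Pepper envelope. The bracket is an upper bound on the effect of arm $j$. Successes in arm $j$ beyond that amount must also occur under the control, and are credited to arm $d$.

The pair $0\prec d$ is not plain when $K\ge2$. With two arms, its lower bound is the value of a transport problem between two copies of the instrument.

**Corollary 1.** *Let $K=2$ and let Assumptions 1–5 hold. Put $\gamma_v=(\mathbb E[Y\mid Z=v]-i_{2,v})_+$. Then*

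$$
L^*_{1,0}=\max_\pi\sum_{z,z'}\pi(z,z')\,\kappa(z,z'),\qquad 
\kappa(z,z')=\max\Big\{s^*_{1,z}-i^*_{0,z'},\ \max_{z'\preceq v\preceq z}\gamma_v\Big\},
$$

*where $\pi$ ranges over distributions with both marginals equal to $w$, and an empty maximum is $-\infty$.*

It remains to ask whether Assumption 7, or the optimization for pairs that are not plain, could be avoided. Call a sharp bound *cellwise* if, for every instrument set and all compatible distributions of $(Y,D)$ given $Z$, it equals $\sum_zw_zh_z$ for numbers $h_z$ that do not depend on $w$. All formulas in (1) have this form.

**Proposition 2.** *Maintain Assumptions 1–5.*

*(a) On an arbitrary finite partial order, the bounds (1) are sharp for all data if and only if there is no split and no merge. Otherwise, three instrument values suffice for an arm-specific bound to fail, and also for an ATE bound to fail.*

*(b) Under Assumption 6, all sharp arm-specific bounds are cellwise if and only if Assumption 7 holds.*

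*(c) Under Assumptions 6 and 7, the sharp ATE lower bound for $d'\prec d$ is cellwise if and only if the pair is plain.*

*(d) Let $J_1=\{1,\dots,m\}$, let $J_2,\dots,J_\ell$ be nonempty subsets of $J_1$, and suppose that*

$$
P=\Big\{x\in[0,1]^m:\sum_{j\in J_k}x_j=h_k,\ k=1,\dots,\ell\Big\}
$$

*is nonempty. There are explicit data, with a tree of $3m+1$ treatments and $2\ell+2m+1$ totally ordered instrument values, for which one arm-specific mean has sharp lower bound*

$$
\frac{4m^2+(1-w_1)\min_{x\in P}x_1}{4m^2+2m}.
$$

The row $J_1$ is no restriction, because it can be arranged by adding a complementary variable $1-x_j$ for each $j$. A formula for all trees would thus solve linear programs over the unit cube with arbitrary zero-one equality constraints.

Orders with cycles, such as factorial designs, are covered by part (a), but this paper does not give sharp formulas for them. Nor does it extend the conditional monotone treatment selection results of Park (2025).

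## 3 Numerical Examples

Table 1 specifies a hypothetical population with a control, two unranked arms and a totally ordered instrument.

**Table 1: Observed distribution**

| $z$ | $w_z$ | $\mathrm P[D=d\mid Z=z]$, $d=0,1,2$ | $\mathbb E[Y\mid D=d,Z=z]$, $d=0,1,2$ |
|---|---|---|---|
| 1 | 0.25 | 0.8, 0.1, 0.1 | 0.5, 0.5, 0.5 |
| 2 | 0.50 | 0.2, 0.4, 0.4 | 0.5, 0.9, 0.9 |
| 3 | 0.25 | 0.1, 0.1, 0.8 | 0.5, 0.5, 0.5 |

In every cell, $s_0=0.4$, $i_0=0.5$, $i_1=0.95$ and $i_2=0.6$, while $s_1=s_2=(0.45,0.46,0.46)$. The recursion changes only one envelope, giving $s_1^*=(0.45,0.62,0.62)$. Table 2 compares the bounds.

**Table 2: Existing formulas and sharp bounds**

| Quantity | Formulas (1) | Proposition 1 |
|---|---|---|
| $\mathbb E[Y(0)]$ | [0.4, 0.5] | [0.4, 0.5] |
| $\mathbb E[Y(1)]$ | [0.4575, 0.95] | [0.5775, 0.95] |
| $\mathbb E[Y(2)]$ | [0.4575, 0.6] | [0.4575, 0.6] |
| $\mathbb E[Y(1)-Y(0)]$ | [0, 0.55] | [0.1525, 0.55] |
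| $\mathbb E[Y(1)-Y(2)]$ | [−0.1425, 0.4925] | [−0.0225, 0.4925] |

*Note:* For the unranked pair in the last row, the middle column takes differences of the arm-specific bounds in (1).

Only the sharp bound excludes a zero effect of arm 1. In Corollary 1, $\gamma=(0,0.22,0)$, and the coupling $\pi(1,3)=\pi(3,1)=\frac14$, $\pi(2,2)=\frac12$ has value $0.1525$. The feasible array $n_0=(0.45,0.45,0.5)$, $n_1=(0.45,0.67,0.67)$, $n_2\equiv0.6$ attains this value.

The gain can approach the whole outcome range. Take $K\ge2$ baseline regimes $o_j$, an upgrade $b_j$ of each, and a program $d$, with edges $o_j\lessdot b_j$ and $o_j\lessdot d$. Assumptions 6 and 7 hold. The first $K$ instrument cells have $D=o_1,\dots,o_K$ in turn, with total probability $\varepsilon$. In the next cell, $Y=1$ and $D$ is uniform on the $b_j$. The last $K$ cells have $D=b_K,\dots,b_1$ in turn. Outside the middle cell, $\mathbb E[Y\mid Z]=1/K$.

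Here $s_d=s_{o_1}=i_{o_1}\equiv1/K$ and $i_d\equiv1$, so (1) bounds $\mathbb E[Y(d)-Y(o_1)]$ by $[0,\,1-1/K]$. In the middle cell, however, MIV gives $n_{b_j}\le1/K\le n_{o_j}$, and $(\mathrm A_{\mathcal D})$ reads $n_d+\sum_j(n_{b_j}-n_{o_j})\ge1$. Hence $n_d=1$ from that cell onward, and the sharp bound is

$$
\big[(1-\varepsilon)(1-1/K),\ 1-1/K\big].
$$

To attain the endpoints, give a middle-cell unit with $D=b_j$ outcome one at $o_j,b_j,d$ and zero elsewhere. In the other cells set $Y(t)=Y$ for $t\ne d$. Set $Y(d)=1$ in the last $K$ cells, and either $Y(d)=Y$ or $Y(d)=1$ in the first $K$. As $K\to\infty$ and $\varepsilon\to0$, the interval from (1) tends to $[0,1]$ while the sharp interval shrinks to $\{1\}$.

## Appendix

### Proof of Lemma 1

Necessity was shown in the text. For sufficiency, fix $z$ and suppress it. By (O) and the singleton inequalities, $n$ is increasing with values in $[0,1]$.

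The vector $n$ satisfies $(\mathrm A_S)$ for *every* subtree $S$. Indeed, if $(\mathrm A_S)$ is not local, some $t\in S$ has $k_S^-(t)=0$ and $k_S^+(t)=1$. Deleting this leaf changes neither side of the inequality, and repeated deletion ends at a local inequality. The same holds for $(\mathrm B_S)$.

**Step 1: Reduction to a convex set.** Let $p_e=\mathbb E[Y\cdot\mathbb I[D=e]]$ and $q_e=\mathbb E[(1-Y)\cdot\mathbb I[D=e]]$, so that $\sum_e(p_e+q_e)=1$. Let $N$ be the set of vectors

$$
\sum_e\big(p_e\,y^{e,1}+q_e\,y^{e,0}\big),
$$

where $y^{e,1},y^{e,0}:\mathcal D\to[0,1]$ are increasing, $y^{e,1}_e=1$ and $y^{e,0}_e=0$. Such a vector is the mean of

$$
Y(t)=Y\,y_t^{D,1}+(1-Y)\,y_t^{D,0},
$$

which is increasing, lies in $[0,1]$ and satisfies $Y(D)=Y$. It is therefore enough to prove $n\in N$. Since $N$ is compact and convex, we need only show that $c\cdot n\ge\min_{n'\in N}c\cdot n'$ for every $c\in\mathbb R^{\mathcal D}$.

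**Step 2: Separating the two families.** Write $c(E)=\sum_{t\in E}c_t$. Let $W$ minimize $c$ over all up-sets, including the empty set, and put $V=\mathcal D\setminus W$. If $E$ is an up-set of the ordered set $V$, then $W\cup E$ is an up-set of $\mathcal D$, so $c(E)\ge0$. If $F$ is a down-set of $W$, then $W\setminus F$ is an up-set, so $-c(F)\ge0$. Define the nonnegative numbers

$$
\begin{aligned}
\phi_e&=\min\{c(E):E\text{ an up-set of }V,\ e\in E\}&&(e\in V),\\
\psi_e&=\min\{-c(F):F\text{ a down-set of }W,\ e\in F\}&&(e\in W).
\end{aligned}
$$

For $e\in V$, take $y^{e,1}$ and $y^{e,0}$ to be the indicators of $W\cup E$ and $W$, with $E$ attaining $\phi_e$. For $e\in W$, take the indicators of $W$ and $W\setminus F$, with $F$ attaining $\psi_e$. This gives

$$
\min_{n'\in N}c\cdot n'\le c(W)+\sum_{e\in V}p_e\phi_e+\sum_{e\in W}q_e\psi_e.
$$

On the other hand, $c\cdot n=c(W)+\sum_{t\in V}c_tn_t+\sum_{t\in W}(-c_t)(1-n_t)$. It remains to prove

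$$
\sum_{t\in V}c_tn_t\ge\sum_{e\in V}p_e\phi_e,\qquad 
\sum_{t\in W}(-c_t)(1-n_t)\ge\sum_{e\in W}q_e\psi_e.\tag{6}
$$

The second inequality is the first with the order reversed, $(c,n,p)$ replaced by $(-c,1-n,q)$, and $(\mathrm B_S)$ in place of $(\mathrm A_S)$. We prove the first. Since $V$ is a down-set, its diagram is the induced subgraph. Edges and up-sets below are those of $V$.

**Step 3: An exchange argument.** For a subtree $R\subseteq V$, put

$$
\Phi(R)=\sum_{t\in R}\phi_t-\sum_{r\lessdot t\text{ in }R}\phi_t.
$$

We claim that $c(E)\ge\Phi(R)$ for every up-set $E\supseteq R$. For singletons this is the definition of $\phi$. Otherwise choose an edge $r\lessdot t$ of $R$. Let $V_1$ be the component of $r$ after this edge is deleted, and let $V_2=V\setminus V_1$. With $E'$ attaining $\phi_t$, set

$$
E_1=(E\cap V_1)\cup(E'\cap V_2),\qquad E_2=(E'\cap V_1)\cup(E\cap V_2).
$$

Both sets contain $t$, and $r\lessdot t$ is the only edge between $V_1$ and $V_2$. Hence both are up-sets. They contain the subtrees $R\cap V_1$ and $R\cap V_2$, respectively, so induction on $|R|$ gives

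$$
c(E)+\phi_t=c(E_1)+c(E_2)\ge\Phi(R\cap V_1)+\Phi(R\cap V_2)=\Phi(R)+\phi_t.
$$

This proves the claim.

**Step 4: Integration over level sets.** Each component of an up-set $E$ is itself an up-set. Applying the claim to each component and adding,

$$
c(E)\ge\sum_{t\in V}\phi_t\,\mathbb I[t\in E]-\sum_{r\lessdot t}\phi_t\,\mathbb I[r\in E].
$$

Take $E=\{t\in V:n_t>u\}$ and integrate over $u\in[0,1]$ to obtain

$$
\sum_{t\in V}c_tn_t\ge\sum_{t\in V}\phi_tn_t-\sum_{r\lessdot t}\phi_tn_r.
$$

For $r\lessdot t$, every up-set containing $r$ contains $t$, so $\phi_r\ge\phi_t$. The edge therefore lies in $H_u=\{e\in V:\phi_e>u\}$ exactly when $\phi_t>u$. The last right side thus equals

$$
\int_0^\infty\ \sum_{S\text{ component of }H_u}\ \sum_{t\in S}\big(1-k_S^+(t)\big)n_t\,du.
$$

By $(\mathrm A_S)$ and $\alpha(S)\ge\sum_{e\in S}p_e$, this is at least $\int_0^\infty\sum_{e\in H_u}p_e\,du=\sum_{e\in V}p_e\phi_e$. This proves (6). $\blacksquare$

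### Proof of Lemma 2

(a) The sign property is immediate for (O). For a local $(\mathrm A_S)$ and an edge $r\lessdot t$ of $S$, we have $g_r=1-k_S^+(r)\le0$. If $g_t<0$, then $t$ is a split. Descend from $r$ within $S$ to an element $o$ with $k_S^-(o)=0$. Since the inequality is local, $o$ is also a split, and $o\prec t$ contradicts Assumption 7. For $(\mathrm B_S)$ the coefficients are $k_S^-(\cdot)-1$, and the reversed argument applies to merges.

To order the substitution, let $T(s_d^*)$ be the set of treatments whose path from $d$ starts downward, and $T(i_d^*)$ the set of those whose path starts upward. If $g_d>0$, the sign property excludes upper covers of $d$ from $S$, so $S\setminus\{d\}\subseteq T(s_d^*)$.

Take $t\in S\setminus\{d\}$. The path from $t$ to $d$ lies in $S$. If $g_t>0$, this path starts downward. Every element of $T(i_t^*)$ then reaches $d$ through $t$, and $T(i_t^*)\subsetneq T(s_d^*)$. If $g_t<0$, the path starts upward, and likewise $T(s_t^*)\subsetneq T(s_d^*)$. The case of $i_d^*$ is symmetric. Each envelope thus depends only on envelopes with a smaller set $T$.

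(b) Consider such an inequality, with base $S$. Suppose $t\in S\setminus C$ and the first step from $t$ toward $C$ stays in $S$. If the step is upward, then $g_t\le0$ and $n_t=s_t^*$. If it is downward, then $g_t\ge0$ and $n_t=i_t^*$. In both cases $g_tn_{t,z}$ equals the term that $t$ contributes to the sums in $Q$.

If $S$ meets $C$, this covers all of $S\setminus C$. Otherwise it covers all of $S$ except the element nearest to $C$. Moreover $g\ne0$, since the coefficients of $(\mathrm A_S)$ sum to $1$ and those of $(\mathrm B_S)$ to $-1$. We can therefore choose $d\in S$ with $g_d\ne0$ such that all other terms are those in $Q_{d,z}(g,\eta)$. The inequality becomes $n_{d,z}\ge Q_{d,z}$ if $g_d>0$, and $n_{d,z}\le Q_{d,z}$ if $g_d<0$. Either follows from $s_d^*\le n_d\le i_d^*$.

An added inequality with a singleton base has the sign property trivially, so both arguments apply to the enlarged list. $\blacksquare$

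### Proof of Proposition 1

By Lemma 1, it suffices to optimize over feasible arrays. They form a compact convex set, so each identified set is a closed interval.

The envelopes increase in $z$. Lemma 2(b), with one treatment from each component in $C$, therefore gives the following statement.

$(\ast)$ If $s^*\le i^*$, then for every $d$ and $x\in X_d$ there is a feasible array with $n_d=x$. Each other $t$ in the component of $d$ has $n_t=s_t^*$ if its path to $d$ starts upward, and $n_t=i_t^*$ otherwise. Such choices can be made separately in each component.

(a) Necessity is (4). Sufficiency is $(\ast)$ with $x=s_d^*$.

(b) The arm-specific bounds are valid by (4) and attained by $(\ast)$ with $x=s_d^*$ and $x=i_d^*$.

For the ATE, (4) and $(\ast)$ show that the possible values of $n_{d'}$ are exactly $X_{d'}$. Fix $x\in X_{d'}$ and add the inequalities $n_{d',z}\ge x_z$ and $-n_{d',z}\ge-x_z$. The enlarged system has a feasible array, and the induction proving (4) applies to it. Its lower envelope at $d'$ is at least $x$ by construction and at most $x$ by (4). Its upper envelope at $d'$ equals $x$ for the same reason. The other equations in (2) are unchanged, so its lower envelope at $d$ is $s_d^*[x]$.

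By (4) and $(\ast)$ for the enlarged system, $s_d^*[x]$ is the least feasible $n_d$ given $n_{d'}=x$. Minimizing over $x$ gives the lower bound, and exchanging $d$ and $d'$ gives the upper bound.

(c) By (4), it suffices to attain $n_d=s_d^*$ and $n_{d'}=i_{d'}^*$ together. If $d$ and $d'$ lie in different components, $(\ast)$ does so directly. If the path from $d'$ to $d$ starts downward, apply $(\ast)$ at $d$ with $x=s_d^*$. If it ends downward, apply $(\ast)$ at $d'$ with $x=i_{d'}^*$.

(d) Validity follows from (4) and (O). For sharpness, let $C$ consist of the chain from $d'$ to $d$ and one treatment from each other component, the latter set at its lower envelope. On the chain, put

$$
n_{t,z}=\max(s^*_{t,z},\,i^*_{d',z}).
$$

Because (O) enters (2), both envelopes increase in $t$. Hence $s_t^*\le n_t\le i_t^*$, and $n$ increases in $t$ and $z$ on the chain. Complete $n$ as in Lemma 2(b).

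A subtree $S$ that meets the chain does so in a segment. Since the pair is plain, each element of this segment other than its top has exactly one upper cover, and that cover is in $S$. Its coefficient in $(\mathrm A_S)$ is therefore zero. Similarly, only the bottom of the segment can have a nonzero coefficient in $(\mathrm B_S)$. Lemma 2(b) thus covers every local inequality except (O) along the chain, which has been checked. The array is feasible and has $n_{d,z}-n_{d',z}=(s^*_{d,z}-i^*_{d',z})_+$. $\blacksquare$

### Proof of Corollary 1

Apart from (O) and the singletons, the only local inequality is $n_{1,z}+n_{2,z}-n_{0,z}\ge\mathbb E[Y\mid Z=z]$. Raising $n_2$ to $i_2$ preserves feasibility. Hence $(x,y)=(n_0,n_1)$ is attainable exactly when

$$
x\in X_0,\qquad y\in X_1,\qquad y-x\ge\gamma.\tag{7}
$$

These conditions imply $y_z-x_{z'}\ge\kappa(z,z')$ for all $z,z'$. By duality for the finite transportation problem, the stated maximum equals the minimum of $\sum_zw_z(y_z-x_z)$ under these weaker constraints. It remains to turn any solution of the weaker constraints into a solution of (7) without raising the objective.

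Since $y_z-s^*_{1,z}\ge x_{z'}-i^*_{0,z'}$ for all $z,z'$, we can add a common constant to $x$ and $y$ so that $y\ge s_1^*$ and $x\le i_0^*$. Put

$$
\tilde x_z=\max\big(s^*_{0,z},\ \max_{z'\preceq z}x_{z'}\big),\qquad 
\tilde y_z=\min\big(i^*_{1,z},\ \min_{z''\succeq z}y_{z''}\big).
$$

Then $\tilde x\in X_0$, $\tilde y\in X_1$, $\tilde x\ge x$ and $\tilde y\le y$. Equations (2) give $s_1^*-s_0^*\ge\gamma$ and $i_1^*-i_0^*\ge\gamma$. So $\tilde y_z-\tilde x_z\ge\gamma_z$ if $\tilde x_z=s^*_{0,z}$ or $\tilde y_z=i^*_{1,z}$. Otherwise the difference is $y_{z''}-x_{z'}\ge\kappa(z'',z')\ge\gamma_z$ for some $z'\preceq z\preceq z''$. $\blacksquare$

### Proof of Proposition 2

The examples use totally ordered instruments and three observations.

*Reversal.* Reversing both orders and replacing $Y$ with $1-Y$ preserves the assumptions. It exchanges splits with merges and lower with upper arm-specific bounds, and it leaves the ATE of each ranked pair unchanged. The formulas (1) transform in the same way. It is enough to consider splits.

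*Extension.* Let $A\subseteq\mathcal D$ be such that the elements of $A$ below any member of $A$ form a chain. A population on $A$ extends to $\mathcal D$ as follows. With $A_t=\{a\in A:a\preceq t\}$, set $Y(t)=0$ if $A_t$ is empty, $Y(t)=Y(\max A_t)$ if it is a nonempty chain, and $Y(t)=1$ otherwise. This preserves MTR and MIV. For data with $D\in A$, the sharp bounds for treatments in $A$ can therefore be computed on $A$ alone.

*Single-treatment cells.* If $D=e$ throughout cell $z$, then (3) and its reversed form show that every increasing vector in $[0,1]^{\mathcal D}$ with $n_{e,z}=\mathbb E[Y\mid Z=z]$ satisfies the local inequalities in that cell.

(a) With no split and no merge, the order is a disjoint union of chains and Proposition 1 reduces to (1). Otherwise take a split $o$ with upper covers $a,b$, and work on $\{o,a,b\}$.

In cell 2, let $Y=1$ with $D$ uniform on $\{a,b\}$. In cell 3, let $D=b$ with mean outcome $\frac12$. In cell 1, let the mean outcome be $\frac12$, with $D=o$ in design I and $D=a$ in design II. Write $\Delta_z=n_{a,z}-n_{o,z}$. MIV gives $n_{b,2}\le\frac12$, so $(\mathrm A_{\{o,a,b\}})$ gives $\Delta_2\ge\frac12$. With $n_b\equiv\frac12$, the first of the arrays

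$$
n_o=(\tfrac12,\tfrac12,\tfrac12),\ n_a=(\tfrac12,1,1)\qquad\text{and}\qquad n_o=(0,0,\tfrac12),\ n_a=(\tfrac12,\tfrac12,\tfrac12)
$$

is feasible in both designs, and the second is feasible in design II.

In design I, $n_o\ge\frac12$ forces $n_a\ge(\frac12,1,1)$. The sharp lower bound for $\mathbb E[Y(a)]$ is $1-w_1/2$, whereas $L_a=\frac12$.

In design II, $n_{a,1}=\frac12\ge n_{o,3}$, so

$$
\Delta_1+\Delta_3=(n_{a,1}-n_{o,3})+(n_{a,3}-n_{o,1})\ge\Delta_2\ge\tfrac12.
$$

Since $\Delta\ge0$, the two arrays show that the sharp lower bound for $\mathbb E[Y(a)-Y(o)]$ is

$$
\tfrac12\big(w_2+\min(w_1,w_3)\big).\tag{8}
$$

Formula (1) gives zero, because $s_a=i_o\equiv\frac12$.

(b) Sufficiency follows from Proposition 1, since the envelopes do not depend on $w$. For necessity, let $o\prec t$ be splits. Choose upper covers $a,b$ of $t$ and an upper cover $d$ of $o$ off the path to $t$. The order induced on these five treatments has edges $o\lessdot d$, $o\lessdot t$, $t\lessdot a$ and $t\lessdot b$.

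In cells 1 and 2, let $Y=1$. In cell 1, let $D=d$ with probability $\frac23$ and $D=t$ otherwise. In cell 2, let $D$ be uniform on $\{d,a,b\}$. In cells 3, 4 and 5, let $D=d,a,b$ respectively, with mean outcome $\frac23$.

By MIV, $n_d,n_a,n_b\le\frac23$ in the first two cells. The inequality $(\mathrm A_{\{o,d,t\}})$ in cell 1 and the inequality $(\mathrm A_{\{o,d,t,a,b\}})$ in cell 2 then give

$$
n_{o,1}\le n_{t,1}-\tfrac13,\qquad n_{o,2}\le1-n_{t,2}.\tag{9}
$$

Since $n_{t,1}\le n_{t,2}$, every feasible array has $n_{o,1}+n_{o,2}\le\frac23$.

Now set all entries to $\frac23$, except $n_o$ and $n_t$ in the first two cells. The local inequalities reduce to (9) and $0\le n_o\le n_t\le\frac23$. Thus $(n_{o,1},n_{o,2})=(\frac13,\frac13)$ is feasible with $n_t=\frac23$ in both cells, and $(\frac16,\frac12)$ is feasible with $n_t=\frac12$ in both cells.

The sharp upper bound $\max_n\sum_zw_zn_{o,z}$ extends continuously to the closed simplex of weights. It is at least $\frac13$ at $w_1=1$ and at least $\frac12$ at $w_2=1$, but at most $\frac13$ at $w_1=w_2=\frac12$. It is not linear in $w$.

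(c) Sufficiency is Proposition 1(d). Suppose a split $o$ satisfies $d'\preceq o\prec d$. Put $a=d$, take an upper cover $b$ of $o$ off the path to $d$, and use design II on $A=\{d',o,a,b\}$. MTR gives $Y(d)-Y(d')\ge Y(a)-Y(o)$, and equality is attained by setting $Y(d')=Y(o)$. The sharp lower bound is therefore (8), which is not linear in $w$.

(d) Use the tree with edges $o\lessdot t_j$, $t_j\lessdot a_j$ and $t_j\lessdot b_j$ for $j=1,\dots,m$. Put $M=4m^2$ and $\theta=1/(M+2m)$, and note that $0\le h_k\le|J_k|$. The instrument cells, in increasing order, are as follows.

- One cell has $D=o$ and mean outcome $\theta M$.
- For $k=1,\dots,\ell$, a *covering cell* has, with probability $\theta(M+h_k)$, $Y=1$ and $D$ uniform on $\{t_j:j\in J_k\}$. Otherwise $(Y,D)=(0,o)$.
- For $k=\ell,\dots,1$, a *packing cell* has, with probability $\theta(M+2|J_k|-h_k)$, $Y=1$ and $D$ uniform on $\{a_j,b_j:j\in J_k\}$. Otherwise $(Y,D)=(0,o)$.
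- Each $a_j$ and each $b_j$ has one single-treatment cell with mean outcome $\theta(M+1)$.

Take a feasible array and write $n_{t_j,z}=\theta(M+x_{j,z})$. The vector $x_z$ is nonnegative and increases in $z$. In covering and packing cells, MIV gives $n_o\ge\theta M$ and $n_{a_j},n_{b_j}\le\theta(M+1)$, so $x_z\in[0,1]^m$.

In each such cell, apply $(\mathrm A_S)$ to the smallest subtree $S_0$ containing $o$ and all treatments observed with $Y=1$. This gives $\sum_{j\in J_k}x_{j,z}\ge h_k$ in covering cell $k$, and $\sum_{j\in J_k}x_{j,z}\le h_k$ in packing cell $k$. The first covering cell and the last packing cell both use $J_1$. Monotonicity therefore forces $x_z$ to be constant over all these cells, and the common value lies in $P$. It follows that

$$
\mathbb E[Y(t_1)]\ge\theta\Big(M+(1-w_1)\min_{x\in P}x_1\Big).
$$

Conversely, take $x\in P$. Set $n_o\equiv\theta M$ and $n_{a_j}=n_{b_j}\equiv\theta(M+1)$. Set $n_{t_j}=\theta M$ in the first cell and $\theta(M+x_j)$ afterward. This array increases in both indices, and only the covering and packing cells need checking.

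There are no merges, so the local $(\mathrm B_S)$ have singleton bases. They hold because $n\le1$ and $n_o\le\mathbb E[Y\mid Z=z]$. For $(\mathrm A_S)$, let $\bar S$ be the set of treatments weakly below an element of $S$. The left side equals

$$
n_o+\sum_{r\lessdot t\text{ in }\bar S}(n_t-n_r),
$$

which increases with $\bar S$ and is at least $\theta M=\frac{2m}{2m+1}$. If $\bar S$ omits a treatment observed with $Y=1$, then $\alpha_z(S)\le1-\frac1{2m}<\theta M$. Otherwise $\bar S\supseteq S_0$, and the left side for $S_0$ equals $\mathbb E[Y\mid Z=z]$ because $x\in P$. The array is feasible, and a minimizer of $x_1$ attains the bound. $\blacksquare$
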